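# Adaptive discretization for Tikhonov–Phillips regularization: instance optimality up to logarithms and the threshold r = s/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many matrix entries of one given operator $A$ are needed to compute

$$x_\alpha^\delta=(A^*A+\alpha I)^{-1}A^*y^\delta$$

and its residual from given data, with a guaranteed error bound. It is known beforehand only that $A$ and $A^*$ are smoothing of order $r$ in a Sobolev-type scale in $s$ dimensions. The known norm bound is assumed to exceed the true norm by a sufficiently large fixed factor.

Let $N$ be the size of the smallest sufficient set of entries, chosen with full knowledge of $A$. We construct a randomized scheme that never errs and reaches the same accuracy up to a constant factor. Its expected cost is $O(N^\theta\log^3N)$ entries, where $\theta=\max\{1,4r/(2r+s)\}$, uniformly in $A$, $y^\delta$ and $\alpha$. For $r\le s/2$ it is thus optimal up to logarithms on each such equation. For $r>s/2$ the exponent $\theta>1$ cannot be lowered. For deterministic schemes the exact exponent is $2$.

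## 1 Introduction

We study the cost of discretizing a linear ill-posed equation

$$Ax=y, \tag{1}$$

given data with $\|y-y^\delta\|\le\delta$. The Tikhonov–Phillips approximation is

$$x_\alpha^\delta=(A^*A+\alpha I)^{-1}A^*y^\delta. \tag{2}$$

Selecting $\alpha$ by the discrepancy principle also requires the residual of (2). The basic numerical task is therefore to find $x$ and $\tilde y$ with

$$\alpha\|x-x_\alpha^\delta\|^2+\|\tilde y-Ax_\alpha^\delta\|^2\le\eta^2, \tag{3}$$

where $\eta$ is of the order of $\delta$. The cost is the number of scalar products $(\varphi_k,A\varphi_l)$ that are evaluated. A finite set of positions $(k,l)$ will be called a *pattern*.

Plato and Vainikko [13] analysed rectangular patterns, and Pereverzev [11] introduced the hyperbolic cross to this problem. Maaß, Pereverzev, Ramlau and Solodky [10], whose paper is our starting point, let the cross grow as $\alpha$ decreases. Their analysis controls the two errors in (3). For a source condition of unknown order $\nu\le1/2$ they need $\delta^{-2s(\nu+1)/(r(2\nu+1))}$ scalar products, up to logarithms. Erb and Semenova [7] obtain the same exponent for semiiterative methods. Optimal orders for certain classes of equations are found in [12, 15].

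All these results concern the worst equation in a class, and the shape of the pattern is prescribed. Adaptive wavelet methods [4] let the pattern follow the solution, and adaptive operator evaluations have been used for inverse problems in [1, 14]. However, the optimality constants of [4] depend on the condition number, which here is unbounded as $\alpha\to0$.

We address the question behind this line of work: what is the best pattern for the equation at hand, and can it be found at about the cost of evaluating it? This is instance optimality in the sense of [8, 9]; see [5] for a related notion for finite elements. Let $N$ be the size of the smallest pattern that determines the two quantities in (3) to accuracy $c\eta$, where $c$ is a small constant, and put

$$\theta=\max\Big\{1,\frac{4r}{2r+s}\Big\}. \tag{4}$$

We prove the following.

- The best accuracy obtainable from a given number of entries is characterized, up to constants independent of $\alpha$, by an explicit functional of nonlinear approximation (Theorem 1).
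- A randomized scheme guarantees (3) with an expected number of $O(N^\theta\log^3N)$ scalar products. For $r\le s/2$ its expected arithmetic work, apart from two passes over the data, is $O(N\log^4N)$ (Theorem 2).
- An order-optimal a posteriori choice of $\alpha$, for $\nu\le1/2$, costs a further factor $\log^2(1/\delta)$. Only the best patterns for the last two parameters of the discrepancy principle enter this bound (Theorem 3).
- For $r>s/2$ no scheme with guaranteed accuracy has a smaller exponent than $\theta$. For every $r$, deterministic schemes can be forced to use order $N^2$ entries (Theorem 4).

Throughout, the data are given, smoothness is measured by weighted coefficients, and accuracy must be guaranteed on a whole ball of operators. The comparison with $N$ is made for operators in a concentric ball whose radius is smaller by a fixed factor. Theorems 1 and 2 need no source condition and no compressibility of the matrix.

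Several tools are borrowed. Cutting each column at a length adapted to the vector it multiplies comes from [4]. The iteration in Lemma 5 is the primal-dual method of Clarkson, Hazan and Woodruff [3], with single-entry sampling as in Carmon, Jin, Sidford and Tian [2]. Here the sampling probabilities come from smoothness, so that the matrix need not be inspected first. The proof of Theorem 1 was suggested by Weyl's circles in the spectral theory of differential operators.

## 2 Notation and basic assumptions

Let $H$ be a real Hilbert space with orthonormal basis $\varphi_1,\varphi_2,\dots$. As in [10], the basis is ordered by levels, and the first $j$ levels contain about $2^{sj}$ elements. We put

$$\mu=r/s>0,\qquad D\varphi_k=k^\mu\varphi_k,\qquad \|v\|_{H^r}=\|Dv\|.$$

For trigonometric bases and sufficiently regular wavelets this is an equivalent Sobolev norm. It is a more specific assumption than the approximation inequality used in [10]. The operator class is

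$$\mathcal H^r_\gamma=\{A:\ \|DA\|+\|DA^*\|\le\gamma\}.$$

Replacing $(A,\alpha,x)$ by $(A/\gamma,\alpha/\gamma^2,\gamma x)$ leaves (3) unchanged, so we take the known bound to be $\gamma=1$. The range $\mu\le1/2$ contains the smoothing orders of the Abel operator ($r=1/2$, $s=1$) and of the Radon transform ($r=(s-1)/2$). Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mu$.

A method receives $y^\delta$, $\alpha$ and $\eta$, and reads entries of $A$ one after another. Its choices may depend on earlier values and on random numbers. It is *reliable* if, for every $A\in\mathcal H^r_1$, it stops almost surely and every possible output satisfies (3).

**The augmented system.** Let $\sigma=\sqrt\alpha$, and define on $H\times H$

$$S=\begin{pmatrix}0&A\\-A^*&0\end{pmatrix},\qquad M=\sigma I+S,\qquad b=\begin{pmatrix}y^\delta\\0\end{pmatrix}.$$

The solution of $Mz=b$ is

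$$z_*=z_*(A)=\big(\sigma^{-1}(y^\delta-Ax_\alpha^\delta),\ x_\alpha^\delta\big).$$

For $z=(w,x)$ and $\tilde y=y^\delta-\sigma w$, condition (3) reads $\sigma\|z-z_*\|\le\eta$.

We identify $H\times H$ with $\ell_2(\Lambda)$, where $\Lambda=\mathbb N\times\{1,2\}$. The index $i=(k,p)$ has size $|i|=k$ and lies on *side* $p$. Unit vectors are denoted by $e_i$, and $De_i=|i|^\mu e_i$. The projection onto the indices with $|i|\le n$ is $Q_n$. Since $S$ is skew and $\|DS\|\le1$,

$$\|Sv\|\le\|D^{-1}v\|,\qquad \|M^{-1}\|\le\sigma^{-1},\qquad M+M^*=2\sigma I. \tag{5}$$

**The best pattern.** For a pattern $\Omega$ let

$$R(\Omega)=\sup\{\sigma\|z_*(A')-z_*(A)\|:\ A'\in\mathcal H^r_1,\ A'=A\text{ on }\Omega\},$$

$$R_m=\inf_{|\Omega|\le m}R(\Omega),\qquad \operatorname{card}(\alpha,\eta)=\min\{|\Omega|:\ R(\Omega)\le\eta\}.$$

These quantities depend on the individual $A$ and $y^\delta$.

Suppose a reliable method stops after reading $\Omega$. With the same random numbers it gives the same output for every $A'$ in the supremum, and so $R(\Omega)\le2\eta$. Hence *every run of every reliable method reads at least $\operatorname{card}(\alpha,2\eta)$ entries*. This includes methods designed for the particular operator $A$.

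## 3 The accuracy attainable with a predetermined pattern

A *profile* is a family $\mathbf n=(n_j)_{j\in\Lambda}$ with $|\mathbf n|=\sum n_j<\infty$, in which each $n_j$ is either $0$ or a power of two with $n_j\ge|j|$. Put

$$S_{\mathbf n}e_j=Q_{n_j}Se_j,\qquad |u|_{\mathbf n}^2=\sum_j\max\{|j|,n_j\}^{-2\mu}u_j^2 .$$

The operator $S_{\mathbf n}$ is determined by a pattern $\Omega(\mathbf n)$ of at most $|\mathbf n|$ entries. We shall compare $R_m$ with

$$K_m=\inf\{\|b-Mu\|+|u|_{\mathbf n}:\ u\in\ell_2(\Lambda),\ |\mathbf n|\le m\}.$$

**Lemma 1** *Let $A\in\mathcal H_1^r$ and $c_\mu=(1-2^{-\mu})^{-1}$. For finitely many vectors $u^{(n)}$, indexed by powers of two,*

$$\Big\|\sum_n(I-Q_n)Su^{(n)}\Big\|\le c_\mu\Big(\sum_nn^{-2\mu}\|u^{(n)}\|^2\Big)^{1/2}.$$

*Consequently $\|(S-S_{\mathbf n})u\|\le2c_\mu|u|_{\mathbf n}$, and*

$$R(\Omega(\mathbf n))\le2\|b-Mu\|+4c_\mu|u|_{\mathbf n}\quad\text{for all }u. \tag{6}$$

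**Proof.** Let $k$ be a power of two. On the indices $k<|i|\le2k$ the sum has norm at most $\sum_{n\le k}(n/k)^\mu\,n^{-\mu}\|u^{(n)}\|$. Young's convolution inequality gives the first claim.

For the second, group the coordinates of $u$ by the value of $n_j$, and use (5) for the group $n_j=0$. Finally, if $A'=A$ on $\Omega(\mathbf n)$, then $S'_{\mathbf n}=S_{\mathbf n}$. Thus $\|b-M'u\|\le\|b-Mu\|+4c_\mu|u|_{\mathbf n}$. Comparing both solutions with $u$ by (5) proves (6). ∎

The converse requires perturbations that vanish on an arbitrary pattern $\Omega$. Regard $(k,l)\in\Omega$ as an edge between $(k,1)$ and $(l,2)$, and let $\deg i$ be the number of edges at $i$. Two indices form a *free pair*, written $i\sim j$, if they lie on opposite sides and are not joined by an edge.

A skew operator $E$ is *admissible* if its entries vanish outside the free pairs. Then $S+E$ belongs to an operator $A'$ which equals $A$ on $\Omega$, and $A'-A\in\mathcal H^r_{2\|DE\|}$.

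**Lemma 2** *Let $z$ and $f$ be orthogonal vectors supported in a finite set $X\subset\Lambda$. Let $B\subset X$ contain exactly $n\ge1$ indices on each side. Assume $z_j^2\ge a^2/n>0$ on $B$, and $\deg i\le n/4$ on $X$. Then there is an admissible $E$, with entries in $X\times X$, such that*

$$Ez=f,\qquad \|E\|\le10\,\|f\|\,\|z\|/a^2 .$$

**Proof.** For $v\in\mathbb R^X$ let $\Gamma=\sum(v_iz_j-v_jz_i)^2$, summed over the unordered free pairs in $X$. For $j\in B$ put $t_j=v_j/z_j$, and let $\Gamma_0=\sum(t_j-t_k)^2$, summed over the free pairs in $B$. Then $\Gamma_0\le n^2\Gamma/a^4$.

Let $B_1,B_2$ be the two sides of $B$, and let $\bar t$ be the mean of $t$ on $B_1$. Any $j,j'\in B_1$ have at least $n/2$ common free partners $k\in B_2$. Average the inequality $(t_j-t_{j'})^2\le2(t_j-t_k)^2+2(t_{j'}-t_k)^2$ over these partners and sum. This gives

$$\sum_{j\in B_1}(t_j-\bar t)^2=\frac1{2n}\sum_{j,j'\in B_1}(t_j-t_{j'})^2\le\frac{4\Gamma_0}n .$$

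For $k\in B_2$ we have $(t_k-\bar t)^2\le\frac4n\sum_{j\in B_1,\,j\sim k}[(t_k-t_j)^2+(t_j-\bar t)^2]$. Hence $\sum_B(t_j-\bar t)^2\le24\Gamma_0/n$.

In the same way, for every $i\in X$,

$$(v_i-\bar tz_i)^2\le\frac4n\sum_{j\in B,\ j\sim i}\big[(v_i-t_jz_i)^2+z_i^2(t_j-\bar t)^2\big].$$

Summing over $i$ and using $\|z\|^2\ge2a^2$, we obtain

$$\|v-\bar tz\|^2\le8\Gamma/a^2+96\|z\|^2\Gamma/a^4\le100\|z\|^2\Gamma/a^4 .$$

Since $f\perp z$, it follows that $|(f,v)|\le10\|f\|\|z\|a^{-2}\Gamma^{1/2}$ for all $v$.

By the Riesz theorem, $(f,v)=\sum E_{ij}(v_iz_j-v_jz_i)$, where the sum runs over free pairs with $i$ on side 1, and the coefficients have Euclidean norm at most $10\|f\|\|z\|/a^2$. Setting $E_{ji}=-E_{ij}$ gives the required operator. ∎

**Theorem 1** *There are constants $\kappa\in(0,1)$, $c$ and $C$, depending only on $r/s$, such that for all $A\in\mathcal H^r_\kappa$, $y^\delta\in H$, $\alpha>0$ and $m\ge1$,*

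$$c\,K_{Cm}\le R_m\le C\,K_m .$$

**Proof.** The upper bound is (6). For the lower bound write $z_E=(M+E)^{-1}b$. We prove the following claim.

*If $\|DS\|\le1$ and $|\Omega|\le m$, there is an admissible $E$ with $\|DE\|\le C_*$ and $\sigma\|z_E-z_*\|\ge cK_{Cm}$, where $C_*$ depends only on $\mu$.*

To deduce the theorem, take $\kappa=1/(1+2C_*)$ and apply the claim to $A/\kappa$ and $\sigma/\kappa$. The functional $K_{Cm}$ of the rescaled problem is at least $\kappa$ times the original one. The perturbation $\kappa E$ of the original problem stays in $\mathcal H_1^r$ and produces the same value of $\sigma\|z_E-z_*\|$.

*Step 1: a profile associated with $\Omega$.* Let $\lambda\le1/16$ be a power of $1/2$, to be fixed in Step 4 in terms of $\mu$. Put $\Theta=8/\lambda$ and $N_\ell=\lambda2^\ell$. The *class* $\ell(i)$ of an index is the least integer $\ell$ with

$$2^\ell\ge\max\{|i|,\ \Theta\deg i,\ \Theta\sqrt m\}.$$

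Let $\ell_0$ be the least integer with $2^{\ell_0}\ge\Theta\sqrt m$. For $\ell\ge\ell_0$, the set $\Lambda_\ell$ of indices of class $\ell$ is finite, and $N_\ell\ge8$ is an integer. We write $v_\ell$ for the restriction of a vector $v$ to $\Lambda_\ell$.

Call $i$ *heavy* if $|i|\le2^{\ell(i)-1}$, and *ordinary* otherwise. A heavy index of class $k>\ell_0$ has $\Theta\deg i>2^{k-1}$. Since $\sum\deg i\le2m$, we get for $\ell\ge\ell_0$

$$\#\{i\text{ heavy}:\ \ell(i)>\ell\}\le2m\Theta2^{-\ell}\le2^{\ell+1}/\Theta=N_\ell/4 . \tag{7}$$

In particular, $\Lambda_\ell$ contains at least $2^{\ell-2}$ ordinary indices on each side.

Set $n_i=2^{\ell(i)}$ for heavy $i$ and $n_i=0$ otherwise. Then $|\mathbf n|\le4^{\ell_0}+4\Theta m\le5\Theta^2m$. With the diagonal operator $\omega=\operatorname{diag}(2^{-\mu\ell(i)})$ we have $|v|_{\mathbf n}\le2^\mu\|\omega v\|$.

Let $u$ minimize $\|b-Mu\|^2+\|\omega u\|^2$, and put $\varrho=b-Mu$. We may assume $b\ne0$ and rescale $b$ so that the minimum is $\sigma^2$. Thus

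$$M^*\varrho=\omega^2u,\qquad \|\varrho\|^2+\|\omega u\|^2=\sigma^2. \tag{8}$$

Now $K_{5\Theta^2m}\le C\sigma$, and it suffices to achieve $\|z_E-z_*\|\ge c$.

A class $\ell$ is *high* if $2^{-\mu(\ell-1)}\le\sigma/16$, and *low* otherwise. The corresponding parts of a vector are $v_{\rm hi}$ and $v_{\rm lo}$.

*Step 2: the case $\|\omega u_{\rm hi}\|\ge\sigma/8$.* By (5) and (8), $\|z_*-u\|\le1$. Hence $\|\omega(z_*)_{\rm hi}\|\ge\sigma/16$, and the restriction $v$ of $(z_*)_{\rm hi}$ to one of the two sides satisfies $\|\omega v\|\ge\sigma/32$.

For high $\ell$ with $v_\ell\ne0$, let $B_\ell$ consist of the indices on the other side with $2^{\ell-1}<|j|\le2^\ell$. Define

$$F_{ji}=2^{-\mu\ell}|B_\ell|^{-1/2}\,v_i/\|v_\ell\|\qquad(j\in B_\ell,\ i\in\Lambda_\ell,\ i\sim j),$$

and let all other entries vanish. The blocks of $F$ have disjoint rows and disjoint columns. The $\ell$-th block has norm at most $2^{-\mu\ell}$ and involves only indices of size at most $2^\ell$. So $E=F-F^*$ is admissible and $\|DE\|\le1$.

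Each $i$ in the support of $v_\ell$ is free with at least half of $B_\ell$. Therefore

$$|B_\ell|^{-1/2}\sum_{j\in B_\ell}(Ez_*)_j\ge\tfrac12\,2^{-\mu\ell}\|v_\ell\|.$$

Let $P$ project onto $\bigcup B_\ell$. Since $\|PD^{-1}\|\le\sigma/16$,

$$\sigma/64\le\|PEz_*\|=\|P(M+E)(z_*-z_E)\|\le2\sigma\|z_*-z_E\|.$$

This settles the first case.

*Step 3: two distant candidates.* From now on $\|\omega u_{\rm hi}\|<\sigma/8$. Put

$$z^0=u+\frac{\varrho}{2\sigma},\qquad f^0=b-Mz^0=\frac{M^*\varrho}{2\sigma}=\frac{\omega^2u}{2\sigma},$$

where we used (5) and (8). Then

$$\|z^0_{\rm lo}\|\le2^{\mu+4}+\tfrac12,\qquad \|\omega^{-1}f^0\|\le\tfrac12,\qquad \|f^0_{\rm hi}\|\le\sigma/256. \tag{9}$$

Moreover,

$$(z^0,f^0)=\frac{\|\omega u\|^2}{2\sigma}+\frac{\|\varrho\|^2}{4\sigma}\in\Big[\frac\sigma4,\frac\sigma2\Big],\qquad |(z^0,f^0_{\rm hi})|\le\frac\sigma{128}+\frac\sigma{512}.$$

Hence $(z^0,f^0_{\rm lo})=\sigma t^2$ for some $t>0$ with $1/5\le t^2\le1$. In particular there are low classes, say $\ell_0,\dots,L$.

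For each low $\ell$ select, on each side, the $2N_\ell$ ordinary indices of $\Lambda_\ell$ at which $|z^0_j|$ is smallest. At least $2^{\ell-3}$ ordinary indices on that side are not selected. So the selected ones satisfy

$$|z_j^0|^2\le8\lambda\|z^0_\ell\|^2/N_\ell. \tag{10}$$

Consider the vectors $g$ supported on the selected indices such that $|g_j|\le1$ and

$$(Sg)_i=0\ \text{ for all heavy } i \text{ with }\ell(i)>\ell,\qquad (g,\ f^0-M^*z^0_{\rm lo})=0. \tag{11}$$

By (7) these are at most $N_\ell$ linear equations. An extreme point of this polytope therefore has at most $N_\ell$ selected coordinates in $(-1,1)$. After normalization we obtain a unit vector $h^\ell$ satisfying (11), and a set $B_\ell$ of $N_\ell$ selected indices on each side, with

$$|h^\ell_j|\ge1/(2\sqrt{N_\ell}),\qquad j\in B_\ell. \tag{12}$$

Let $h=\sum a_\ell h^\ell$, where $a_\ell\ge0$ and $\sum a_\ell^2=t^2$. Put $z^\pm=z^0\pm h$ and $f^\pm=b-Mz^\pm=f^0\mp Mh$. The last equation in (11) gives

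$$(z^\pm,f^\pm_{\rm lo})=\sigma t^2-\sigma\|h\|^2=0. \tag{13}$$

We also have

$$\|(Mh)_{\rm hi}\|\le\sigma/16,\qquad \|\omega^{-1}(Mh)_{\rm lo}\|\le C, \tag{14}$$

with $C$ independent of $\lambda$. Indeed, $h$ is supported in low classes, where $\sigma\omega^{-1}\le2^{\mu+4}$. On ordinary indices, $Sh$ is controlled by $\|DSh\|\le1$. On the heavy indices of class $k$, by (11), $Sh$ coincides with $S\sum_{\ell\ge k}a_\ell h^\ell$. This vector vanishes for high $k$. For low $k$ its squared norm is at most $\sum_{\ell\ge k}4^{-\mu(\ell-1)}a_\ell^2$, by (5). Multiplying by $4^{\mu k}$ and summing over $k$ completes the proof of (14).

*Step 4: choice of the amplitudes.* For low $\ell$ define

$$\chi_\ell=\|z_\ell^0\|^2+4^{\mu\ell}\big(\|f^0_\ell\|^2+\|(Mh)_\ell\|^2\big),\qquad \bar\chi_\ell=\sum_{k=\ell_0}^L2^{-\mu|k-\ell|/2}\chi_k .$$

All $\bar\chi_\ell$ are positive, because $z^0_{\rm lo}\ne0$. By (9) and (14), $\sum\bar\chi_\ell\le C$. The map

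$$(a_\ell^2)_\ell\longmapsto\Big(t^2\bar\chi_\ell\Big/\sum_k\bar\chi_k\Big)_\ell$$

is a continuous map of a simplex into itself. We choose the amplitudes at a fixed point, which exists by Brouwer's theorem. Then

$$a_\ell>0,\qquad \chi_\ell\le C_1a_\ell^2,\qquad a_k^2\le2^{\mu|k-\ell|/2}a_\ell^2, \tag{15}$$

where $C_1$ depends on $\mu$ but not on $\lambda$.

Now fix $\lambda\le1/(128C_1)$. By (10), (12) and (15), both choices $(z,f)=(z^\pm,f^\pm)$ satisfy

$$|z_j|\ge\frac{a_\ell}{4\sqrt{N_\ell}}\ \text{ on }B_\ell,\qquad ca_\ell\le\|z_\ell\|\le Ca_\ell,\qquad \|f_\ell\|\le C2^{-\mu\ell}a_\ell. \tag{16}$$

*Step 5: both candidates are nearly solutions.* Fix one of the two signs. Put

$$\phi_\ell=\sum_{k=\ell}^L(z_k,f_k),\qquad g^\ell=\phi_\ell z_\ell/\|z_\ell\|^2,\qquad g^{L+1}=0 .$$

By (13), $g^{\ell_0}=0$. By (15) and (16), $|\phi_\ell|\le C2^{-\mu\ell}a_\ell^2$. Consequently

$$f_{\rm lo}=\sum_{\ell=\ell_0}^L(f_\ell-g^\ell+g^{\ell+1}),$$

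where the $\ell$-th term is orthogonal to $z$ and has norm at most $C2^{-\mu\ell}a_\ell$. This term is supported in $X_\ell=\Lambda_\ell\cup\Lambda_{\ell+1}$ for $\ell<L$, and in $X_L=\Lambda_L$ for $\ell=L$.

On $X_\ell$ the degrees are at most $2^{\ell+1}/\Theta=N_\ell/4$, and $z$ has norm at most $Ca_\ell$. Apply Lemma 2 with $B=B_\ell$ and $a=a_\ell/4$. It yields an admissible $E_\ell$ with entries in $X_\ell\times X_\ell$, which maps $z$ to the $\ell$-th term and has $\|E_\ell\|\le C2^{-\mu\ell}$. Hence $\|DE_\ell\|\le C$.

The sets $X_\ell$ with $\ell$ of equal parity are disjoint. So $E=\sum E_\ell$ satisfies $\|DE\|\le C$ and $(M+E)z=b-f_{\rm hi}$. By (9) and (14),

$$\|z_E-z\|\le\|f_{\rm hi}\|/\sigma\le1/8 .$$

Since $\|z^+-z^-\|=2t>3/4$, the solutions obtained for the two signs are at least $1/2$ apart. One of them is at distance at least $1/4$ from $z_*$. This proves the claim. ∎

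## 4 An adaptive choice of the pattern

Theorem 1 reduces the search for a pattern to a search for a profile. However, $K_m$ involves the unknown operator. We first give a computable error bound, then a convex relaxation of $K_m$, and finally a sampling method for the relaxation. Throughout this section $A\in\mathcal H^r_1$.

Let $W=(I+\sigma^2D^2)^{-1/2}$, so that $\|W\|\le1$ and $\|\sigma DW\|\le1$. For a vector $u$ and a profile $\mathbf n$ put $\varrho=b-\sigma u-S_{\mathbf n}u$ and

$$z(u,\mathbf n)=u+\sigma D^2W^2\varrho,\qquad \operatorname{est}(u,\mathbf n)=2\|W\varrho\|+2c_\mu|u|_{\mathbf n}.$$

Both are determined by at most $|\mathbf n|$ entries of $A$.

**Lemma 3** $\ \sigma\|z(u,\mathbf n)-z_*\|\le\operatorname{est}(u,\mathbf n)$.

**Proof.** We have

$$b-Mz(u,\mathbf n)=W^2\varrho-(S-S_{\mathbf n})u-\sigma SD^2W^2\varrho .$$

By (5), the last term has norm at most $\|\sigma DW^2\varrho\|\le\|W\varrho\|$. Now use Lemma 1 and (5). ∎

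Let $m$ be a power of two. Let $\mathcal P_m$ be the set of pairs $(j,n)$ such that $n$ is a power of two and $|j|\le n\le m$. It has fewer than $4m$ elements. For $\zeta\in\mathbb R^{\mathcal P_m}$ define

$$u(\zeta)=\sum\zeta_{jn}e_j,\qquad L(\zeta)=\sum n^{1/2-\mu}|\zeta_{jn}|,$$

$$J(\zeta)^2=\Big\|Wb-\sum\zeta_{jn}Q_nWMe_j\Big\|^2+\sum n^{-2\mu}\zeta_{jn}^2 .$$

Since $W$ is diagonal, Lemma 1 gives

$$\Big\|WMu(\zeta)-\sum\zeta_{jn}Q_nWMe_j\Big\|\le c_\mu\Big(\sum n^{-2\mu}\zeta_{jn}^2\Big)^{1/2}. \tag{17}$$

Given $\varepsilon>0$, we assign a profile to $u=u(\zeta)$ by

$$t_j=\Big(\frac{m^\theta u_j^2}{\varepsilon^2}\Big)^{1/(2\mu+1)},\qquad n_j=\begin{cases}2^{\lceil\log_2t_j\rceil},&t_j>|j|,\\0,&\text{otherwise.}\end{cases} \tag{18}$$

**Lemma 4** *(a) If $K_m<\varepsilon/(3+c_\mu)$, there is a $\zeta^*$ with*

$$J(\zeta^*)\le\varepsilon,\qquad L(\zeta^*)\le\varepsilon\sqrt m. \tag{19}$$

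*(b) If $J(\zeta)\le13\varepsilon$ and $L(\zeta)\le\varepsilon\sqrt m$, then $u=u(\zeta)$ and the profile (18) satisfy $|\mathbf n|\le C_2m^\theta$ and $\operatorname{est}(u,\mathbf n)\le C_2\varepsilon$. Here $C_2$ depends only on $\mu$.*

**Proof.** (a) Choose $u$ and $\mathbf n$ with $|\mathbf n|\le m$ and $\|b-Mu\|+|u|_{\mathbf n}\le\varepsilon/(3+c_\mu)$. Put $\zeta^*_{jn_j}=u_j$ whenever $n_j>0$, and let all other coordinates vanish. The remainder $v=u-u(\zeta^*)$ satisfies $\|WMv\|\le2\|D^{-1}v\|\le2|u|_{\mathbf n}$. With (17) this gives

$$J(\zeta^*)\le\|b-Mu\|+(3+c_\mu)|u|_{\mathbf n}\le\varepsilon.$$

By the Cauchy–Schwarz inequality, $L(\zeta^*)\le|u|_{\mathbf n}|\mathbf n|^{1/2}$.

(b) By scaling let $\varepsilon=1$. Put $\psi_j=\min\{t_j,\ t_j^{2\mu+1}|j|^{-2\mu}\}$. From (18),

$$|\mathbf n|\le2\sum\psi_j,\qquad |u|_{\mathbf n}^2\le m^{-\theta}\sum\psi_j .$$

By (17) and Lemma 1, $\|W\varrho\|\le(1+c_\mu)J(\zeta)+2c_\mu|u|_{\mathbf n}$. So it suffices to show $\sum\psi_j\le Cm^\theta$.

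Let first $\mu\le1/2$, so that $\theta=1$. Put

$$\beta_j=\sum_n\big(\sqrt m\,n^{1/2-\mu}|\zeta_{jn}|+m\,n^{-2\mu}\zeta_{jn}^2\big).$$

Then $\sum\beta_j\le170m$. For $\beta_j>0$ split the sum below at $n=\beta_j$. Apply the Cauchy–Schwarz inequality for $n\le\beta_j$, and $n^{\mu-1/2}\le\beta_j^{\mu-1/2}$ for $n>\beta_j$. This gives

$$t_j^{\mu+1/2}\le\sum_n\sqrt m\,|\zeta_{jn}|\le\beta_j^{1/2}\Big(\sum_{n\le\beta_j}n^{2\mu}\Big)^{1/2}+\beta_j^{\mu+1/2}\le C\beta_j^{\mu+1/2},$$

where $n$ runs over powers of two. Hence $\sum\psi_j\le\sum t_j\le Cm$.

Now let $\mu>1/2$ and $k_0=m^{\theta/2}$. Then $\sum|u_j|\le m^{\mu-1/2}L(\zeta)\le m^\mu=k_0^{\mu+1/2}$, and therefore $\sum t_j^{\mu+1/2}\le k_0^{\mu+3/2}$. We have

$$\psi_j\le k_0+t_j^{\mu+1/2}k_0^{1/2-\mu}\quad(|j|\le k_0),\qquad \psi_j\le t_j^{\mu+1/2}|j|^{1/2-\mu}\quad(|j|>k_0).$$

Summation gives $\sum\psi_j\le3k_0^2=3m^\theta$. ∎

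When we count operations, real arithmetic, elementary functions, comparisons and uniform random numbers have unit cost. The data vector is then assumed to be finite. Two passes over it are not counted: one tabulates the tails of $Wb$, and the other writes the output.

**Lemma 5** *There is a randomized procedure which, given $m$ and $\varepsilon$, returns a $\zeta$ with $L(\zeta)\le\varepsilon\sqrt m$. If (19) has a solution, then $J(\zeta)\le13\varepsilon$ with probability at least $1/2$. In all cases the expected number of entries read is at most $Cm^\theta\log^3(2m)$. For $\mu\le1/2$ at most $Cm\log^4(2m)$ operations are used.*

**Proof.** *Reformulation.* Introduce the at most $8m$ atoms $a=(j,n,\pm)$ with $(j,n)\in\mathcal P_m$. In the space $\operatorname{range}(Q_m)\oplus\mathbb R^{\mathcal P_m}$, of dimension at most $6m$, put

$$Y_a=\pm\sqrt m\,n^{\mu-1/2}\big(Q_nWMe_j\oplus n^{-\mu}e_{(j,n)}\big),\qquad \hat b=\varepsilon^{-1}Q_mWb\oplus0 .$$

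Let $Y$ be the matrix with columns $Y_a$. Each entry of $Y$ requires at most one entry of $A$. A probability vector $p$ on the atoms defines

$$\zeta_{jn}=\varepsilon\sqrt m\,n^{\mu-1/2}(p_{j,n,+}-p_{j,n,-}).$$

The vectors obtained in this way are exactly those with $L(\zeta)\le\varepsilon\sqrt m$. Furthermore,

$$J(\zeta)^2=\varepsilon^2\|\hat b-Yp\|^2+\|(I-Q_m)Wb\|^2 .$$

Under (19), the last term is at most $\varepsilon^2$, and some $p^*$ has $\|\hat b-Yp^*\|\le1$. It then suffices to find $p$ with $\|\hat b-Yp\|\le12$.

*Sampling weights.* For $a=(j,n,\pm)$ let

$$\pi_{ia}=n^{2\mu-1}\max\{|i|,|j|\}^{-2\mu}\quad(i\in\Lambda,\ |i|\le n),\qquad \pi_{(j,n),a}=1/n,$$

and $\pi_{ia}=0$ otherwise. Note that $Y_{ia}=0$ wherever $\pi_{ia}=0$. All row and column sums of $\pi$ are at most

$$\Pi=1+4\sum_{n=1,2,4,\dots,m}n^{2\mu-1}\sum_{k=1}^nk^{-2\mu}\ \ge5 .$$

From $\|\sigma DW\|\le1$, $\|DSe_j\|\le1$ and $\|Se_j\|\le|j|^{-\mu}$ we obtain

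$$\sum_i\frac{Y_{ia}^2}{\pi_{ia}}\le m\sum_i(WM)_{ij}^2\max\{|i|,|j|\}^{2\mu}+m\le4m. \tag{20}$$

Thus $\|Y_a\|_1\le2\sqrt{m\Pi}$. Under (19) it follows that $\|\hat b\|_1^2\le(\sqrt{6m}+2\sqrt{m\Pi})^2\le10m\Pi$.

*The iteration.* Put $G=28m\Pi$ and $T=\lceil G\ln(8m)\rceil$. Start from $v_1=0$ and weights $w_{1,a}=1$. For $t=1,\dots,T$ let $p_t=w_t/\|w_t\|_1$ and perform the following steps. If the probabilities of a draw sum to less than one, then with the remaining probability nothing is drawn and the corresponding term is zero.

1. Draw $a$ from $p_t$, and then $i$ with probability $\pi_{ia}/\Pi$. If $\hat b\neq0$, draw $i'$ with probability $|\hat b_{i'}|/\|\hat b\|_1$. Put
$$g_t=\|\hat b\|_1\operatorname{sgn}(\hat b_{i'})e_{i'}-\Pi\,Y_{ia}\pi_{ia}^{-1}e_i .$$
2. Independently draw $i$ with probability $v_{t,i}^2$, and then $a$ with probability $\pi_{ia}/\Pi$. Put
$$\xi_t=\Pi\,Y_{ia}(v_{t,i}\pi_{ia})^{-1}e_a .$$
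3. Let $v_{t+1}$ be the projection of $v_t+g_t/G$ onto the unit ball. For all atoms put
$$w_{t+1,a}=w_{t,a}\big(1+\xi_{t,a}/G+\xi_{t,a}^2/G^2\big).$$

The procedure returns the vector $\zeta$ belonging to $\bar p=T^{-1}\sum p_t$.

*Accuracy.* Assume (19). Let $\mathbb E_t$ denote expectation conditional on the steps before $t$. By (20),

$$\mathbb E_tg_t=\hat b-Yp_t,\qquad \mathbb E_t\xi_t=Y^*v_t,\qquad \mathbb E_t\|g_t\|^2\le G,\qquad \mathbb E_t\xi_{t,a}^2\le G\ \text{ for each }a.$$

We bound $\ln\|w_{T+1}\|_1$ from above using $\ln(1+x)\le x$. We bound it from below by $\sum_a p_a^*\ln w_{T+1,a}$, using $\ln(1+x+x^2)\ge x-x^2$, which holds for all real $x$. The comparison gives

$$\sum_t(\xi_t,p^*-p_t)\le G\ln(8m)+G^{-1}\sum_{t,a}\xi_{t,a}^2(p_a^*+p_{t,a}).$$

The right side has expectation at most $3T$. Since $(\hat b-Yp^*,v_t)\le1$, we get $\mathbb E\sum_t(g_t,v_t)\le4T$.

For a unit vector $v$, sum the inequalities $\|v_{t+1}-v\|^2\le\|v_t+g_t/G-v\|^2$. Maximizing over $v$ yields

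$$\Big\|\sum_tg_t\Big\|\le\sum_t(g_t,v_t)+\frac G2+\frac1{2G}\sum_t\|g_t\|^2 .$$

Hence $\mathbb E\|\sum g_t\|\le5T$. Martingale differences are orthogonal, so $\mathbb E\|\sum(g_t-\mathbb E_tg_t)\|\le\sqrt{GT}\le T$. Together these give $\mathbb E\|\hat b-Y\bar p\|\le6$. Markov's inequality proves the assertion on $J$.

*Cost for $\mu\le1/2$.* Here $\Pi\le C\log^2(2m)$, and each step reads at most two entries. Apart from a common scalar factor, a step changes at most two coordinates of $v$ and one weight. Binary trees of partial sums therefore allow the updates, and the draws from $p_t$ and $v_t^2$, in $O(\log 2m)$ operations.

The draws governed by $\pi$ use a table of the numbers $n^{2\mu-1}k^{-2\mu}/\Pi$, followed by a rejection step. To obtain $\bar p$, keep the running sum of $1/\|w_t\|_1$. Update the sum belonging to an atom only when its weight changes, and once at the end. The total work is $O(T\log2m)$.

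*Cost for $\mu>1/2$.* Let $k_0=m^{\theta/2}$. Entries are stored once they are read, so those with $|i|,|j|\le k_0$ contribute at most $k_0^2$. A single draw requests some other entry with probability at most

$$C\,\Pi^{-1}m^{2\mu-1}\sum_{k\ge1}\max\{k,k_0\}^{-2\mu}\le C\,\Pi^{-1}m^{2\mu-1}k_0^{1-2\mu}.$$

The expected number of such requests is at most $Cm^{2\mu}k_0^{1-2\mu}\log(2m)=Ck_0^2\log(2m)$. ∎

The complete scheme, which we call SOLVE$(\alpha,\eta)$, is as follows.

1. Input: $y^\delta$, $\alpha$, $\eta$, and access to the entries of $A$.
2. Put $\varepsilon=\eta/C_2$.
3. For $m=1,2,4,\dots$ make three independent trials, each consisting of these steps:

   (a) compute $\zeta$ by Lemma 5;

   (b) form $u=u(\zeta)$ and the profile $\mathbf n$ of (18);

   (c) if $|\mathbf n|\le C_2m^\theta$, read the entries in $\Omega(\mathbf n)$ and compute $\operatorname{est}(u,\mathbf n)$.

4. Stop at the first trial with $\operatorname{est}(u,\mathbf n)\le\eta$. With $(w,x)=z(u,\mathbf n)$, return $x$ and $\tilde y=y^\delta-\sigma w$.

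## 5 Complexity of the adaptive scheme

**Theorem 2** *The scheme SOLVE is reliable on $\mathcal H^r_1$. There are constants $c_0$ and $C$, depending only on $r/s$, with the following property. Let $A\in\mathcal H^r_\kappa$ with $\kappa$ as in Theorem 1, let $y^\delta\in H$ and $\alpha,\eta>0$, and put*

$$N=1+\operatorname{card}(\alpha,c_0\eta).$$

*Then the expected number of scalar products used by SOLVE$(\alpha,\eta)$ is at most*

$$C\,N^\theta\log^3(2N).$$

*If $r\le s/2$, then $\theta=1$, and the expected number of operations, counted as in Section 4, is at most $CN\log^4(2N)$.*

**Proof.** Every output satisfies (3), by Lemma 3. By Lemmas 4 and 5, a trial succeeds with probability at least $1/2$ whenever $K_m<\varepsilon/(3+c_\mu)$. Taking $u=z_*$ and $n_j=n$ for $|j|\le n$ shows that $K_m\to0$. Hence the scheme stops almost surely.

For $A\in\mathcal H^r_\kappa$ we have $R_N\le c_0\eta$. If $c_0$ is small enough, Theorem 1 provides a power of two $m_0\le CN$ with $K_{m_0}<\varepsilon/(3+c_\mu)$. The stage $m=2^km_0$ is then reached with probability at most $8^{-k}$.

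Conditional on being reached, stage $m$ has expected cost at most $Cm^\theta\log^3(2m)$. Since $\theta<2$, summation over all stages gives the first bound. Operations are counted in the same way; for $\theta=1$, steps (b) and (c) need $O(m)$ of them. ∎

Thus, for $r\le s/2$ and $A\in\mathcal H^r_\kappa$, no method that is reliable at tolerance $c_0\eta/2$ can undercut the expected cost of SOLVE by more than a logarithmic factor, even on a single equation.

We now turn to the choice of $\alpha$. Fix $\alpha_0>0$, $0<q<1$ and $d>3$, and put

$$\alpha_k=q^k\alpha_0,\qquad \Delta_k=\|Ax^\delta_{\alpha_k}-y^\delta\|.$$

The discrepancy principle without discretization selects the first index $k_*$ with $\Delta_{k_*}\le d\delta$.

We interleave the runs SOLVE$(\alpha_k,\delta)$. In round $t=0,1,\dots$, each run with $(k+1)^2\le2^t$ is continued as far as a total allowance of $2^t/(k+1)^2$ scalar products permits. A finished run provides $\tilde\Delta_k=\|\tilde y-y^\delta\|$. We accept the result of run $k$ as soon as finished runs show that

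$$\tilde\Delta_k\le(d+1)\delta,\qquad\text{and}\qquad k=0\ \text{ or }\ \tilde\Delta_{k-1}>(d-1)\delta. \tag{21}$$

**Theorem 3** *Let $A\in\mathcal H^r_\kappa$ and $\|Ax^\dagger-y^\delta\|\le\delta\le1/2$. Assume $x^\dagger=(A^*A)^\nu v$ with $\|v\|\le\rho$ and $0<\nu\le1/2$, where $\nu$ and $\rho$ need not be known. Then every result $x$ accepted by (21) satisfies*

$$\|x-x^\dagger\|\le C'\delta^{2\nu/(2\nu+1)}.$$

*The expected total number of scalar products is at most $C'\log^2(1/\delta)\,N_*^\theta\log^3(2N_*)$, where*

$$N_*=1+\max\{\operatorname{card}(\alpha_k,c_0\delta):\ k\in\{k_*-1,k_*\},\ k\ge0\}.$$

*The constant $C'$ depends only on $\mu,\nu,\rho,d,q,\alpha_0$.*

**Proof.** Let $x_\alpha$ be (2) for the exact data $y=Ax^\dagger$. We use the standard spectral and interpolation estimates [6]

$$\|x_\alpha-x_\alpha^\delta\|\le\frac{\delta}{2\sqrt\alpha},\qquad \|(Ax_\alpha-y)-(Ax^\delta_\alpha-y^\delta)\|\le\delta,$$

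$$\|Ax_\alpha-y\|\le\rho\,\alpha^{\nu+1/2},\qquad \|x_\alpha-x^\dagger\|\le\rho^{\frac1{2\nu+1}}\|Ax_\alpha-y\|^{\frac{2\nu}{2\nu+1}} .$$

By (3), $|\tilde\Delta_k-\Delta_k|\le\delta$. An accepted index therefore satisfies $\|Ax_{\alpha_k}-y\|\le(d+3)\delta$. Unless $k=0$, it also satisfies $(d-3)\delta<\rho\alpha_{k-1}^{\nu+1/2}$. In either case $\alpha_k\ge\delta^{2/(2\nu+1)}/C'$. Since $\|x-x_{\alpha_k}\|\le3\delta/(2\sqrt{\alpha_k})$, the error bound follows.

The index $k_*$ satisfies (21) once run $k_*$, and run $k_*-1$ if it exists, have finished. In particular $k_*+1\le C'\log(1/\delta)$. Let $Z$ be the sum of the costs of these runs. They have finished when $2^t\ge(k_*+1)^2(1+Z)$, and all runs together use at most $2^{t+1}$ scalar products up to round $t$. So the total is at most $4(k_*+1)^2(1+Z)$. Theorem 2 bounds $\mathbb EZ$. ∎

Any upper bound for the best pattern now becomes a bound for the scheme, although the scheme is not told that pattern. We give two illustrations.

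*Sparse solutions.* Let $\tau=2/(2\mu+1)$ and $0\ne z_*\in\ell_\tau$. Round $m|z_{*,j}|^\tau/\|z_*\|_\tau^\tau$ up to a power of two where it exceeds $|j|$, and replace it by zero elsewhere. This profile has $|\mathbf n|\le2m$ and $|z_*|_{\mathbf n}\le m^{-\mu}\|z_*\|_\tau$. By (6),

$$\operatorname{card}(\alpha,\eta)\le C\,(\|z_*\|_\tau/\eta)^{s/r}.$$

The constant depends neither on $\alpha$ nor on the positions of the large coefficients.

*Source conditions.* In the setting of Theorem 3 we have $\Delta_{k_*-1}\le\Delta_{k_*}/q$ if $k_*\ge1$. So for both relevant parameters $z_*=(0,x^\dagger)+O(\delta^{2\nu/(2\nu+1)})$. The Heinz inequality, applied to $A^*A\le D^{-2}$, gives $\|D^{2\nu}x^\dagger\|\le\rho$.

Let $n$ be a large constant multiple of $\delta^{-1/(\mu(2\nu+1))}$. For $|j|\le n$ let $n_j$ be $n(n/|j|)^{2\nu}$, rounded up to a power of two, and let $n_j=0$ otherwise. Then

$$\max\{|j|,n_j\}^{-\mu}\le\min\{n^{-\mu},\ n^{-\mu(2\nu+1)}|j|^{2\nu\mu}\},$$

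and (6) yields

$$N_*=O\big(\delta^{-2s/(r(2\nu+1))}\log(1/\delta)\big).$$

For $r\le s/2$, the resulting exponent in Theorem 3 is smaller than that of [10] by the factor $\nu+1$.

## 6 Examples showing that the exponents are sharp

**Theorem 4** *Let $y^\delta=\varphi_1$ and $\eta=1/10$, and fix any $\kappa\in(0,1]$ and $\epsilon\in(0,1/20]$. There is a constant $c'=c'(\mu,\kappa,\epsilon)>0$ such that each of the following statements holds for arbitrarily large $N$ and a suitable $\alpha=\alpha(N)$.*

*(a) For every deterministic reliable method there is an $A\in\mathcal H_\kappa^r$ with $\operatorname{card}(\alpha,5\epsilon)\le N$ on which the method reads at least $c'N^2$ entries.*

*(b) Let $r>s/2$. For every randomized reliable method there is an $A\in\mathcal H_\kappa^r$ with $\operatorname{card}(\alpha,5\epsilon)\le N$ on which the expected number of entries read is at least $c'N^{4r/(2r+s)}$.*

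Since $\kappa$ and $\epsilon$ are arbitrary, no change of the constants in Theorem 2 avoids these bounds.

**Proof.** Let $k$ be large and even, and let $g=k^{-1/2}(\varphi_1+\dots+\varphi_k)$. Put $\sigma=\epsilon\beta$, with $\beta$ chosen below. All our matrices have first row $\sigma g$ and vanish outside the leading $2k\times2k$ block.

Call such a matrix *easy* if some row $i\in\{2,\dots,k+1\}$ equals $\beta g'$ with $\|g-g'\|\le\epsilon$. For $u=(\varphi_1/\sigma-\varphi_i/\beta,\ 0)$ we then have $b-Mu=(\epsilon\varphi_i,\ g-g')$. By (5),

$$\sigma\|x_\alpha^\delta\|\le\|b-Mu\|\le2\epsilon\le1/10 .$$

Give the two indices in the support of $u$ the length $n$, where $n$ is the least power of two exceeding both $k$ and $(8c_\mu/(\epsilon\sigma))^{1/\mu}$. Then (6) shows that $\operatorname{card}(\alpha,5\epsilon)\le N:=2n$.

No output can satisfy (3) both for an easy matrix and for a matrix with

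$$\sigma\|x^\delta_\alpha\|\ge1/3, \tag{22}$$

because $1/3-1/10>2\eta$.

(a) Take $\beta=\kappa(2k)^{-\mu}/4$, so that $N$ is of order $k$. Let $A^0$ have no nonzero row except the first. Then $x_\alpha^\delta=g/(2\sigma)$, so (22) holds.

Consider the first $\lfloor\epsilon^2k^2\rfloor$ entries that the method reads on $A^0$, or all of them if there are fewer. One of the rows $2,\dots,k+1$ contains at most $\epsilon^2k$ of these positions. Fill this row with $\beta g$, but leave zeros at those positions.

The resulting matrix $A$ is easy. It has norm at most $2\beta$, and hence lies in $\mathcal H_\kappa^r$. If the method read at most $\epsilon^2k^2$ entries on $A$, its runs on $A$ and $A^0$ would coincide, which is impossible.

(b) Take $\beta=\kappa k^{-1/2}(2k)^{-\mu}/6$, so that $N$ is of order $k^{1+1/(2\mu)}$. For a permutation $\pi$ of $\{1,\dots,k\}$, let row $1+i$ of $A^\pi$ be

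$$\beta\big(g+\sqrt k\,\varphi_{k+\pi(i)}\big),\qquad i=1,\dots,k,$$

and let all later rows vanish. We call the entries at $(1+i,k+\pi(i))$ *marked*. Replacing the $i$-th marked entry by zero gives an easy matrix $A^{\pi,i}$. All these matrices have norm at most $3\beta\sqrt k$ and belong to $\mathcal H^r_\kappa$.

For $x=(3\sigma)^{-1}\big(g-k^{-1/2}\sum_{j=1}^k\varphi_{k+j}\big)$ we have $A^\pi x=\varphi_1/3$, and hence

$$\|A^\pi x-\varphi_1\|^2+\alpha\|x\|^2=2/3 .$$

The minimum of this functional equals $1-\sigma(g,x_\alpha^\delta)$. Thus $A^\pi$ satisfies (22).

Fix the random numbers of the method, outside a null set, so that it stops on all these matrices. Its runs on $A^\pi$ and $A^{\pi,i}$ agree until the $i$-th marked entry is read. By reliability, that entry must be read.

Let $T=\lfloor k^2/16\rfloor$. We count the permutations for which the run on $A^\pi$ finds $k/2$ marked entries among its first $T$ distinct readings. The times of the first $k/2$ finds determine all answers up to the last of them, and so they determine $k/2$ values of $\pi$. The proportion of these permutations is therefore at most

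$$\binom T{k/2}\frac{(k/2)!}{k!}\le\frac{T^{k/2}}{k!}\le\Big(\frac{e^2}{16}\Big)^{k/2}\le\frac12 .$$

For uniformly random $\pi$ and $i$, the method thus reads at least $T$ entries of $A^{\pi,i}$ with probability at least $1/4$. Averaging over its random numbers, we find one matrix $A^{\pi,i}$ with expected cost at least $T/4$. Finally, $k^2$ is of order $N^{4\mu/(2\mu+1)}$. ∎

The exponent in (a) is attained. For $m=1,2,4,\dots$ take the square profile, with $n_j=m$ for $|j|\le m$ and $n_j=0$ otherwise. Minimize $\|W\varrho\|^2+|u|_{\mathbf n}^2$ over $u$, and stop when $\operatorname{est}(u,\mathbf n)\le\eta$. The square profile dominates every profile of size at most $m$, so Lemma 1 gives $\operatorname{est}(u,\mathbf n)\le CK_m$. By Theorem 1, this deterministic reliable method reads $O(N^2)$ entries in the setting of Theorem 2, after decreasing $c_0$ if necessary.

## References

[1] Bonesky, T., Maass, P. (2009), Iterated soft shrinkage with adaptive operator evaluations, *J. Inverse Ill-Posed Probl.* **17**, doi:10.1515/JIIP.2009.023.

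[2] Carmon, Y., Jin, Y., Sidford, A., Tian, K. (2020), Coordinate methods for matrix games, arXiv:2009.08447.

[3] Clarkson, K.L., Hazan, E., Woodruff, D.P. (2012), Sublinear optimization for machine learning, *J. ACM* **59**; arXiv:1010.4408.

[4] Cohen, A., Dahmen, W., DeVore, R. (2001), Adaptive wavelet methods for elliptic operator equations: convergence rates, *Math. Comp.* **70**, 27–75.

[5] Diening, L., Kreuzer, C., Stevenson, R. (2016), Instance optimality of the adaptive maximum strategy, *Found. Comput. Math.* **16**, 33–68.

[6] Engl, H.W., Hanke, M., Neubauer, A. (1996), *Regularization of Inverse Problems*, Kluwer, Dordrecht.

[7] Erb, W., Semenova, E.V. (2014), On adaptive discretization schemes for the regularization of ill-posed problems with semiiterative methods, arXiv:1407.5189.

[8] Fagin, R., Lotem, A., Naor, M. (2003), Optimal aggregation algorithms for middleware, *J. Comput. System Sci.* **66**, 614–656.

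[9] Grossman, T., Komargodski, I., Naor, M. (2020), Instance complexity and unlabeled certificates in the decision tree model, *Proc. ITCS 2020*.

[10] Maaß, P., Pereverzev, S.V., Ramlau, R., Solodky, S.G. (2001), An adaptive discretization for Tikhonov-Phillips regularization with a posteriori parameter selection, *Numer. Math.* **87**, 485–502.

[11] Pereverzev, S.V. (1995), Optimization of projection methods for solving ill-posed problems, *Computing* **55**, 113–124.

[12] Pereverzev, S.V., Solodky, S.G. (1996), The minimal radius of Galerkin information for the Fredholm problem of the first kind, *J. Complexity* **12**, 401–415.

[13] Plato, R., Vainikko, G. (1990), On the regularization of projection methods for solving ill-posed problems, *Numer. Math.* **57**, 63–79.

[14] Ramlau, R., Teschke, G., Zhariy, M. (2008), A compressive Landweber iteration for solving ill-posed inverse problems, *Inverse Problems* **24**, 065013.

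[15] Solodkii, S.G. (1998), Information complexity of projection algorithms for the solution of Fredholm equations of the first kind. I, II, *Ukr. Mat. Zh.* **50**, 699–711 and 838–844.
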